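# A universal accelerated primal-dual method without a prox-function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal gradient methods adapt to the smoothness level of the objective, but the user must supply a norm and a prox-function. This work removes that requirement for affinely constrained convex problems on a compact convex set $Q$. A single method attains the accelerated mixed-type rate of every norm, every prox-function and every Hölder exponent at once. The only loss is a power of the UMD constant of $Q-Q$. This constant is dimension-free for $\ell_p$ and Schatten balls with $1<p<\infty$, and logarithmic for simplices, boxes, symmetric polytopes and symmetric spectrahedra. Up to further logarithms, the method also matches every deterministic first-order method designed for a given norm, at all rates up to the Euclidean one. Some condition on $Q$ is necessary: we construct convex bodies on which no deterministic method without knowledge of the norm beats the Frank–Wolfe rate by more than logarithmic factors.

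## 1. Introduction

We study the convex program
$$
f^*=\min_{x\in Q}\{f(x):=h(x)+g(x):\ Ax=b\}.\tag{1.1}
$$
The compact convex set $Q\subset\mathbb R^n$ and the convex function $g$ are known. The convex function $h$ is accessed through values and gradients, and $A$ through products with $A$ and $A^\top$.

An accelerated method for (1.1) starts from a *geometry*: a norm, and a prox-function $\phi$ that is $1$-strongly convex for that norm. Let $\Omega$ be the oscillation of $\phi$ on $Q$, let $M_\nu(h)$ be the Hölder constant of $\nabla h$, and let $R$ bound a Lagrange multiplier. The benchmark after $k$ iterations is the mixed-type rate
$$
\frac{M_\nu(h)\,\Omega^{(1+\nu)/2}}{k^{(1+3\nu)/2}}+\frac{R\,\|A\|\sqrt\Omega}{k}.\tag{1.2}
$$
Nesterov [19] obtained the first term without knowing $\nu$ or $M_\nu(h)$. Chen, Lan and Ouyang [4] obtained both terms for $\nu=1$, and the lower bound is in [21]. Luo's universal primal-dual method [16] attains both orders for all $\nu\in[0,1]$, up to a logarithm.

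These methods are universal in the smoothness but not in the geometry. The experiments in [16] show that the choice of Bregman distance matters, and it also matters in theory. On $[-1,1]^n$, a function of one coordinate has a geometry with $\Omega\approx1/2$. A prox-function that is $1$-strongly convex in each coordinate has $\Omega\ge n/2$. The right choice depends on the black box $h$.

Several partial remedies are known.

- The Frank–Wolfe method has rate $O(k^{-\nu})$ in all norms at once [13, 20], but it is not accelerated.
- The affine-invariant accelerated method of [1] commits to the norm generated by $Q$.
- Diagonal adaptive methods compete with weighted Euclidean norms [7, 8, 15].
- Recent methods adapt to a supplied finite list of geometries, for online learning [10] and with acceleration [25]. The latter work points out that Frank–Wolfe needs no such list.

This leaves the question of whether one method can be accelerated in *all* geometries simultaneously. We show that the answer is yes on the usual feasible sets and no in general. The contributions are as follows.

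- One method attains (1.2) for every geometry and every $\nu$, with $\Omega$ replaced by $\beta(Q)^2\Omega$ (Theorem 3.5). Here $\beta(Q)$ is the UMD constant of the norm with unit ball $Q-Q$. Uniformly convex prox-functions of every degree are covered too.
- Suppose that some deterministic method designed for a given norm has rate $k^{-\alpha}$, with $\alpha\le(1+3\nu)/2$. Then our method has the same rate, up to $\beta(Q)^{1+\nu}$ and logarithms (Theorem 3.8).
- There are bodies on which the Frank–Wolfe rate is optimal, up to logarithms, among deterministic methods that do not know the norm. This holds even when the hidden norm is Euclidean. It also shows that the exponent in $\beta(Q)^{1+\nu}$ is sharp (Theorem 3.9).
- On symmetric polytopes and symmetric spectrahedra, an explicit version needs only quadratic proximal steps (Proposition 7.2). For general $Q$, our result concerns oracle complexity only.

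The main tool is a replacement for the proximal step (Lemma 3.2), built from a Burkholder function. Foster, Rakhlin and Sridharan [9] introduced such functions into online learning. They apply them to gradients and bound the regret by an empirical Rademacher average, which already handles Lipschitz objectives on UMD balls. We apply them to the increments of the iterates. This produces a negative term that controls the movement in all geometries at once, which is what acceleration and the primal-dual coupling require.

Section 2 collects preliminaries. Section 3 states the method and the main results. Sections 4 and 5 prove the two main lemmas, Section 6 proves the lower bounds, and Section 7 treats concrete sets.

## 2. Preliminary

### 2.1. Notations

By passing to the affine hull, we assume that $Q$ has nonempty interior. Let $|\cdot|_Q$ be the norm with unit ball $Q-Q$. Its dual norm is the width
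$$w_Q(p)=\max_{x,y\in Q}\langle p,x-y\rangle .$$
The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^n$, which the method does not know, and $\|\cdot\|_*$ denotes its dual. The standard Euclidean norm is $\|\cdot\|_2$. We put
$$D_A=\max_{x,y\in Q}\|A(x-y)\|_2,\qquad L_k=1+\ln k .$$
The variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The letters $C$ and $c$ denote positive absolute constants.

### 2.2. Bregman divergence and type constants

Let $T_k$ be the least number such that
$$
\mathbb E\,w_Q\Big(\sum_{i=1}^k\sigma_ip_i\Big)^2\le T_k^2\sum_{i=1}^k\|p_i\|_*^2\qquad\forall\,p_1,\dots,p_k\in\mathbb R^n.
$$
It depends on $Q$ and on the norm, and it is nondecreasing in $k$. We use the Khintchine–Kahane inequality [14]: in any norm, the $L_2$ norm of a Rademacher sum is at most $\sqrt2$ times its $L_1$ norm.

Write $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. The next lemma is standard in substance.

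**Lemma 2.1.**

(i) *For all $d_1,\dots,d_k$, we have $\sum_i\|d_i\|^2\le T_k^2\,\mathbb E\big|\sum_i\sigma_id_i\big|_Q^2$.*

(ii) *Let $q\ge2$, let $D_\phi(x,y)\ge\|x-y\|^q/q$ on $Q$, and let $\Omega=\max_Q\phi-\min_Q\phi$. Then*
$$T_k\le2\sqrt2\,(q\Omega)^{1/q}k^{1/2-1/q}.$$
*In particular, $T_k\le4\sqrt\Omega$ for $q=2$.*

*Proof.* (i) Choose $p_i$ with $\|p_i\|_*=\|d_i\|$ and $\langle p_i,d_i\rangle=\|d_i\|^2$. Then
$$
\sum_i\|d_i\|^2=\mathbb E\Big\langle\sum_i\sigma_ip_i,\sum_i\sigma_id_i\Big\rangle
\le T_k\Big(\sum_i\|d_i\|^2\Big)^{1/2}\Big(\mathbb E\Big|\sum_i\sigma_id_i\Big|_Q^2\Big)^{1/2}.
$$

(ii) Let $\phi^*(s)=\max_{x\in Q}\{\langle s,x\rangle-\phi(x)\}$, attained at $y$. Optimality gives $\langle s,x\rangle-\phi(x)\le\phi^*(s)-D_\phi(x,y)$ on $Q$. With $q'=q/(q-1)$, Young's inequality yields
$$\phi^*(s+p)\le\phi^*(s)+\langle p,y\rangle+\|p\|_*^{q'}/q' .$$
Apply this successively to $p=\eta\sigma_ip_i$, where $\eta>0$. The linear terms have mean zero, so
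$$
\eta\,\mathbb E\max_{x\in Q}\Big\langle\sum_i\sigma_ip_i,x\Big\rangle\le\Omega+\frac{(\eta P)^{q'}}{q'},\qquad P=\Big(\sum_i\|p_i\|_*^{q'}\Big)^{1/q'}.
$$
Optimizing over $\eta$ and using symmetry gives $\mathbb E\,w_Q(\sum_i\sigma_ip_i)\le2(q\Omega)^{1/q}P$. The Hölder and Khintchine–Kahane inequalities finish the proof. ∎

### 2.3. Hölder continuity

For $\nu\in[0,1]$, define
$$M_\nu(h)=\sup_{x\ne y\in Q}\frac{\|\nabla h(x)-\nabla h(y)\|_*}{\|x-y\|^\nu}.$$
For $\nu=0$, the map $\nabla h$ may be any selection of subgradients. As in [19],
$$
h(x)\le h(y)+\langle\nabla h(y),x-y\rangle+\frac{M_\nu(h)}{1+\nu}\|x-y\|^{1+\nu}\qquad\forall\,x,y\in Q.\tag{2.1}
$$

### 2.4. The UMD constant

Let $\beta(Q)$ be the least $\beta$ such that
$$\mathbb E\Big|\sum_i\epsilon_id_i\Big|_Q^2\le\beta^2\,\mathbb E\Big|\sum_id_i\Big|_Q^2$$
for all finite square-integrable martingale difference sequences $(d_i)$ and all fixed signs $\epsilon_i$. This constant is finite and affine invariant. We need Burkholder's characterization of it.

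**Proposition 2.2** ([12, Theorem 4.5.6]). *There is a function $U:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that*
$$U(x,y)\ge|y|_Q^2-\beta(Q)^2|x|_Q^2,\tag{2.2}$$
*and $z\mapsto U(x+z,y+\epsilon z)$ is concave for all $x,y$ and $\epsilon=\pm1$.*

Replacing $U$ by $\inf_{\alpha\ne0}\alpha^{-2}U(\alpha x,\alpha y)$ preserves both properties. We may therefore assume that $U(0,0)=0$ and $U(-x,-y)=U(x,y)$. The function $U$ is continuous, because it is finite and separately concave in the variables $x+y$ and $x-y$.

## 3. Main Algorithm

We work under the following assumption.

**Assumption.** The function $h$ is convex and subdifferentiable on $Q$. The function $g$ is proper, closed and convex. Problem (1.1) has a solution $x^*$ with finite value.

The following object takes the place of the proximal step.

**Definition 3.1.** A *selector* on $Q$ with constant $\beta$ is a rule that starts at any $v_0\in Q$. It receives closed convex functions $G_1,G_2,\dots$ one at a time, with a common effective domain that meets $Q$. After receiving $G_t$, it returns a point $v_t\in Q$ such that
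$$
\sum_{i=1}^tG_i(v_i)+\frac1{\beta^2}\,\mathbb E\Big|\sum_{i=1}^t\sigma_i(v_i-v_{i-1})\Big|_Q^2\le1+\min_{z\in Q}\sum_{i=1}^tG_i(z).\tag{3.1}
$$

The rule is deterministic, and the signs appear only inside an expectation. An ordinary proximal step satisfies a similar inequality with $\sum_i\|v_i-v_{i-1}\|^2$ for a single norm. By Lemma 2.1, inequality (3.1) controls this sum in every geometry.

**Lemma 3.2.** *Every $Q$ has a selector with constant $\beta(Q)$.*

*Proof.* See Section 4. ∎

Let $S_t=t(t+1)/2$, and let $\Pi_R$ be the projection onto $\{\lambda:\|\lambda\|_2\le R\}$.

---

**Algorithm 1.** Geometry-free accelerated primal-dual method

**Input:** a selector on $Q$, a penalty weight $R>0$, and $\gamma_0>0$.

1. Choose $x_0=v_0\in Q\cap\operatorname{dom}g$. Set $\lambda_0=0$ and $\gamma=\gamma_0$. Start the selector at $v_0$.
2. For $t=1,2,\dots$:
   - Set $y_t=(S_{t-1}x_{t-1}+tv_{t-1})/S_t$ and $\ell_t(z)=h(y_t)+\langle\nabla h(y_t),z-y_t\rangle$.
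   - Compute $(F_t,v_t,x_t,\lambda_t,\mathcal E_t)=\mathtt{Trial}(t,\gamma)$.
   - While $\mathcal E_t>5\gamma$: discard this trial, replace $\gamma$ by $5\gamma$, restart the selector at $v_{t-1}$ with empty history, and call $\mathtt{Trial}(t,\gamma)$ again.

---

**Algorithm 2.** $(F_t,v_t,x_t,\lambda_t,\mathcal E_t)=\mathtt{Trial}(t,\gamma)$

1. Set $\eta=R^2/\gamma$ and $\widehat\lambda_t=\Pi_R\big(\lambda_{t-1}+\eta t(Av_{t-1}-b)\big)$.
2. Set $F_t(z)=t\big[\ell_t(z)+g(z)+\langle\widehat\lambda_t,Az-b\rangle\big]$.
3. Give $F_t/\gamma$ to the selector and obtain $v_t$.
4. Set $x_t=(S_{t-1}x_{t-1}+tv_t)/S_t$ and $\lambda_t=\Pi_R\big(\lambda_{t-1}+\eta t(Av_t-b)\big)$.
5. Compute
$$\mathcal E_t=S_t\big[f(x_t)+R\|Ax_t-b\|_2\big]-\min_{z\in Q}\sum_{i=1}^tF_i(z).$$

---

We set $\mathcal E_0=0$. Since $F_i(x^*)\le if^*$, the quantity $\mathcal E_t$ is a computable certificate:
$$
f(x_t)-f^*+R\|Ax_t-b\|_2\le\mathcal E_t/S_t.\tag{3.2}
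$$

### 3.1. Line search

Let $\beta$ be the constant of the selector. For the analysis only, fix a norm and an exponent $\nu$ with $M_\nu(h)<\infty$. Put
$$
a_k=M_\nu(h)(\beta T_k)^{1+\nu}k^{3(1-\nu)/2},\qquad c_k=\beta RD_Ak .
$$

**Lemma 3.3.** *Consider a trial at an iteration $t\le k$. Suppose that the selector was last started at $v_s$, where $s<t$. Then there is $\omega\ge0$ such that*
$$
\mathcal E_t\le\mathcal E_s+3\gamma+a_k-\Big(\gamma-a_k-\frac{c_k^2}{2\gamma}\Big)\omega^2.\tag{3.3}
$$

*Proof.* See Section 5. ∎

**Lemma 3.4.** *During the first $k$ iterations,*
$$\gamma\le\bar\gamma_k:=\max\{\gamma_0,\,10a_k+5c_k\},$$
*and at most $\log_5(\bar\gamma_k/\gamma_0)$ trials are discarded.*

*Proof.* Whenever the selector is started at $v_s$, we have $\mathcal E_s\le\gamma$. This is clear for $s=0$. For $s>0$, iteration $s$ was accepted with a parameter at most $\gamma/5$.

If $\gamma\ge2a_k+c_k$, the bracket in (3.3) is nonnegative. Then $\mathcal E_t\le4\gamma+a_k\le5\gamma$, and the trial is accepted. So $\gamma$ is multiplied by $5$ only when $\gamma<2a_k+c_k$. ∎

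Each iteration uses one gradient of $h$. Each trial uses one further value of $h$ and one product with each of $A$ and $A^\top$.

### 3.2. A universal estimate

**Theorem 3.5.** *Run Algorithm 1 with a selector of constant $\beta$, for example $\beta=\beta(Q)$. For all $k\ge1$, all norms, and all $\nu\in[0,1]$ with $M_\nu(h)<\infty$,*
$$
f(x_k)-f^*+R\|Ax_k-b\|_2\le\frac{100\,M_\nu(h)(\beta T_k)^{1+\nu}}{k^{(1+3\nu)/2}}+\frac{50\,\beta RD_A}{k}+\frac{10\gamma_0}{k^2}.\tag{3.4}
$$
*If (1.1) has a multiplier $\lambda^*$ with $2\|\lambda^*\|_2\le R$, then the right-hand side also bounds both $|f(x_k)-f^*|$ and $\frac R2\|Ax_k-b\|_2$.*

*Proof.* An accepted trial satisfies $\mathcal E_k\le5\bar\gamma_k$. Together with (3.2) and $S_k\ge k^2/2$, this gives (3.4). The last claim follows from $f(x_k)-f^*\ge-\|\lambda^*\|_2\|Ax_k-b\|_2$. ∎

By Lemma 3.4, the last term of (3.4) can be made negligible at an additive logarithmic cost.

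**Remark 3.6.** A single run satisfies all of the following.

- *Strongly convex prox-functions.* Every geometry has $T_k\le4\sqrt\Omega$ and $D_A\le\|A\|T_1$, where $\|A\|$ is the operator norm from $\|\cdot\|$ to $\|\cdot\|_2$. So (3.4) is the infimum of (1.2) over all geometries, or better, up to absolute constants and the replacement of $\Omega$ by $\beta^2\Omega$.
- *Uniformly convex prox-functions.* For degree $q$, the first term has order $k^{-\nu-(1+\nu)/q}$. This is the optimal order on high-dimensional $\ell_q$ balls [11].
- *Quadratics.* Let $h$ have Hessian $H$. Using Euclidean norms that tend to $\langle Hx,x\rangle^{1/2}$, the first term is at most
$$C\beta^2k^{-2}\max_{x,y\in Q}\langle H(x-y),x-y\rangle .$$
This is the Frank–Wolfe curvature constant with an accelerated rate.

**Remark 3.7.** Suppose that $h=\sum_jh_j$, where each summand has its own norm and its own Hölder exponent. The errors in Section 5.1 are additive in $h$. Hence the first term of (3.4) may be replaced by the sum of the corresponding terms. The method does not need to know the decomposition.

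### 3.3. Optimality

In this subsection, $g=0$ and there is no affine constraint. A *deterministic method* may query values and gradients anywhere in $\mathbb R^n$. It knows $Q$, has unlimited computing power, and returns a point $\widehat x\in Q$.

Fix a norm and $\nu$. Let $\mathrm{Risk}_j$ be the minimax error of deterministic methods with $j$ queries, over convex functions whose gradient has Hölder constant at most $1$ on $\mathbb R^n$. These methods may depend on the norm and on $\nu$.

**Theorem 3.8.** *For every $Q$, every norm, every $\nu\in[0,1]$ and every $k\ge1$,*
$$
T_k^{1+\nu}\le CL_k^5\max_{1\le j\le k}j^{(1+3\nu)/2}\,\mathrm{Risk}_j.\tag{3.5}
$$
*Consequently, if $\mathrm{Risk}_j\le Kj^{-\alpha}$ for all $j\le k$, with $\alpha\le(1+3\nu)/2$, then Algorithm 1 satisfies*
$$
h(x_k)-\min_Qh\le C\beta^{1+\nu}L_k^5\,\frac{K\,M_\nu(h)}{k^\alpha}+\frac{10\gamma_0}{k^2}.
$$

*Proof.* Inequality (3.5) is proved in Section 6.2. Substituting it into (3.4) gives the second claim. ∎

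The next theorem shows that the factor depending on $Q$ cannot be dropped.

**Theorem 3.9.** *For every $k\ge1$, there is a symmetric convex body $Q\subset\mathbb R^n$ with $n\le Ck^2L_k$ and $\beta(Q)\le2\sqrt k$ that has the following property. For every deterministic method with $k$ queries, there are a Euclidean norm whose unit ball contains $Q$ and a smooth convex function $h$ on $\mathbb R^n$ such that*
$$
h(\widehat x)-\min_Qh\ge\frac14,\qquad M_\nu(h)\le Ck^\nu L_k^{3}\quad\forall\,\nu\in[0,1].
$$

*Proof.* See Section 6.3. ∎

After scaling to $M_\nu(h)\le1$, the error is at least $ck^{-\nu}L_k^{-3}$. Frank–Wolfe achieves $O(k^{-\nu})$, while a method that knows the norm achieves $O(k^{-(1+3\nu)/2})$. Not knowing the norm therefore costs a factor of at least $c\,\beta(Q)^{1+\nu}L_k^{-3}$. This matches Theorem 3.5 up to logarithms.

**Remark 3.10.** Some questions remain open. For certain pairs of set and norm, methods that know the norm have exponents $\alpha>(1+3\nu)/2$; see [2]. Theorem 3.8 does not cover those rates. Theorem 3.9 gives sharpness in the worst case over $Q$, and does not say that $\beta(Q)$ is the exact price for each body. Finally, unlike [16], we do not treat strongly convex objectives.

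## 4. Proof of Lemma 3.2

Write $\beta=\beta(Q)$. For points $v_0,\dots,v_t$, put $Y_t=\sum_{i=1}^t\sigma_i(v_i-v_{i-1})$ and
$$
\Psi_t(z)=-\beta^{-2}\,\mathbb E\,U\big(z-v_0,\ Y_t+\sigma_{t+1}(z-v_t)\big).
$$
This function acts as a regularizer that depends on the whole trajectory.

### 4.1. Properties of $\Psi_t$

By Proposition 2.2, $\Psi_t$ is convex in $z$. It is also jointly continuous in $(z,v_t)$. For $t\ge1$, the definition gives
$$
\Psi_t(v_t)=-\beta^{-2}\,\mathbb E\,U(v_t-v_0,Y_t)=\Psi_{t-1}(v_t).\tag{4.1}
$$
The functions $z\mapsto U(z,\pm z)$ are concave, even, and zero at the origin. They are therefore nonpositive, so
$$
\Psi_0(z)\ge0=\Psi_0(v_0).\tag{4.2}
$$
Finally, (2.2) and Jensen's inequality in $\sigma_{t+1}$ give, for $z\in Q$,
$$
\Psi_t(z)\le|z-v_0|_Q^2-\beta^{-2}\,\mathbb E|Y_t|_Q^2\le1-\beta^{-2}\,\mathbb E|Y_t|_Q^2.\tag{4.3}
$$

### 4.2. Construction and proof of (3.1)

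Suppose that $v_0,\dots,v_{t-1}$ have been chosen. For a candidate $v\in Q$, let $\Psi_t^v$ be the function $\Psi_t$ with $v_t=v$. Define
$$
\mathcal M(v)=\operatorname*{argmin}_{z\in Q}\Big\{\sum_{i=1}^tG_i(z)+\Psi_t^v(z)\Big\}.
$$
The set $\mathcal M(v)$ is nonempty, compact and convex. The graph of $\mathcal M$ is closed, because $\sum_iG_i$ is lower semicontinuous and independent of $v$, while $\Psi_t^v(z)$ is jointly continuous. Kakutani's theorem gives a point $v_t\in\mathcal M(v_t)$. The selector returns this point.

Let $V_t=\min_Q\{\sum_{i\le t}G_i+\Psi_t\}$. This minimum is attained at $v_t$. By (4.1),
$$
V_t=G_t(v_t)+\Big[\sum_{i<t}G_i(v_t)+\Psi_{t-1}(v_t)\Big]\ge G_t(v_t)+V_{t-1}.
$$
By (4.2), $V_0=0$. Hence, for every $z\in Q$,
$$
\sum_{i=1}^tG_i(v_i)\le V_t\le\sum_{i=1}^tG_i(z)+\Psi_t(z).
$$
Now (4.3) gives (3.1). ∎

## 5. Proof of Lemma 3.3

All sums in this section run over $s<i\le t$. The parameter $\gamma$ is the same for all these indices. Put
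$$d_i=v_i-v_{i-1},\qquad\omega^2=\beta^{-2}\,\mathbb E\Big|\sum\sigma_id_i\Big|_Q^2 .$$
Applying (3.1) to the functions $F_i/\gamma$ gives
$$
\sum F_i(v_i)-\min_Q\sum F_i\le\gamma(1-\omega^2).\tag{5.1}
$$

### 5.1. The primal terms

Let $e_i=S_i[h(x_i)-\ell_i(x_i)]$. The function $\ell_i$ is an affine minorant of $h$, and $g$ is convex. Therefore
$$
S_if(x_i)\le S_{i-1}f(x_{i-1})+i\big[\ell_i(v_i)+g(v_i)\big]+e_i.\tag{5.2}
$$
We have $x_i-y_i=(i/S_i)d_i$. By (2.1) and $2^\nu\le1+\nu$,
$$
e_i\le\frac{M_\nu(h)}{1+\nu}\,i\Big(\frac2{i+1}\Big)^\nu\|d_i\|^{1+\nu}\le M_\nu(h)\,k^{1-\nu}\|d_i\|^{1+\nu}.
$$
Lemma 2.1(i) gives $\sum\|d_i\|^2\le(\beta T_k\omega)^2$. Hölder's inequality then yields
$$
\sum e_i\le M_\nu(h)\,k^{3(1-\nu)/2}(\beta T_k\omega)^{1+\nu}=a_k\omega^{1+\nu}\le a_k(1+\omega^2).\tag{5.3}
$$

### 5.2. The dual terms

Put $u_i=i(Av_i-b)$ and $\widehat u_i=i(Av_{i-1}-b)$. Then $S_t(Ax_t-b)=S_s(Ax_s-b)+\sum u_i$. So there is $\lambda$ with $\|\lambda\|_2\le R$ such that
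$$
RS_t\|Ax_t-b\|_2-RS_s\|Ax_s-b\|_2\le\sum\langle\lambda,u_i\rangle.\tag{5.4}
$$

We now use the extragradient argument of [18]. The two projections and Young's inequality give
$$
\begin{aligned}
2\eta\langle u_i,\lambda-\lambda_i\rangle&\le\|\lambda-\lambda_{i-1}\|_2^2-\|\lambda-\lambda_i\|_2^2-\|\lambda_i-\lambda_{i-1}\|_2^2,\\
2\eta\langle\widehat u_i,\lambda_i-\widehat\lambda_i\rangle&\le\|\lambda_i-\lambda_{i-1}\|_2^2-\|\lambda_i-\widehat\lambda_i\|_2^2,\\
2\eta\langle u_i-\widehat u_i,\lambda_i-\widehat\lambda_i\rangle&\le\eta^2i^2\|Ad_i\|_2^2+\|\lambda_i-\widehat\lambda_i\|_2^2 .
\end{aligned}
$$
Since $\|Ax\|_2\le D_A|x|_Q$, orthogonality of the signs gives
$$\sum\|Ad_i\|_2^2=\mathbb E\Big\|A\sum\sigma_id_i\Big\|_2^2\le(\beta D_A\omega)^2 .$$
Add the three inequalities and sum over $i$. Using $\|\lambda-\lambda_s\|_2\le2R$ and $\eta=R^2/\gamma$, we obtain
$$
\sum\langle\lambda-\widehat\lambda_i,u_i\rangle\le2\gamma+\frac{c_k^2}{2\gamma}\,\omega^2.\tag{5.5}
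$$

### 5.3. Proof of (3.3)

The minimum of a sum is at least the sum of the minima. So (5.2) and (5.4) imply
$$
\mathcal E_t-\mathcal E_s\le\Big[\sum F_i(v_i)-\min_Q\sum F_i\Big]+\sum e_i+\sum\langle\lambda-\widehat\lambda_i,u_i\rangle .
$$
Inserting (5.1), (5.3) and (5.5) proves (3.3). ∎

## 6. Proofs of Theorems 3.8 and 3.9

### 6.1. A resisting oracle

The next lemma is a form of the local smoothing argument of Guzmán and Nemirovski [11]. The smoothing does not refer to the norm, so the norm can be chosen after the interaction.

**Lemma 6.1.** *Let $j\ge2$ and $r>0$. Suppose that an adversary answers arbitrary points $z_1,\dots,z_j$, one at a time, with affine functions $l_1,\dots,l_j$ such that*
$$
l_t(z_t)\ge0,\qquad l_t(z_s)\le l_s(z_s)\ \ (s<t),\qquad\min_Q\max_tl_t\le-r.\tag{6.1}
$$
*Then every deterministic method with $j-1$ queries has error at least $r/2$ on some convex $h$. In every norm for which all $\|\nabla l_t\|_*\le1$, and for every $\nu\in[0,1]$, the Hölder constant of $\nabla h$ on $\mathbb R^n$ is at most $30(jL_j/r)^\nu$.*

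*Proof.* Put $\delta=r/(8j)$ and $p=1+1/L_j$. With $\pi$ ranging over probability vectors in $\mathbb R^t$, define
$$
h_t(x)=\max_\pi\Big\{\sum_{i=1}^t\pi_i\big(l_i(x)-3i\delta\big)-\delta\|\pi\|_p^2\Big\}.
$$
Answer the query $z_t$ using $h_t$. Let $z_j$ be the output of the method, and put $h=h_j$.

Fix $s<i$. By (6.1), near $z_s$ the function $l_s-3s\delta$ exceeds $l_i-3i\delta$ by more than $2\delta$. The partial derivatives of $\|\pi\|_p^2$ on the simplex lie in $[0,2]$. Moving mass from coordinate $i$ to coordinate $s$ thus increases the objective, so the maximizer has $\pi_i=0$. Hence $h=h_s$ near $z_s$, and all answers are consistent with $h$.

We have $h(z_j)\ge-3j\delta-\delta\ge-r/2$ and $\min_Qh\le-r$. This proves the error bound.

The function $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex for $\|\cdot\|_p$, and $\|\cdot\|_p\ge e^{-1}\|\cdot\|_1$ on $\mathbb R^j$. The maximizer $\pi(x)$ is therefore unique, and
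$$
\|\pi(x)-\pi(y)\|_1\le\min\Big\{2,\ \frac{e^2L_j}{2\delta}\|x-y\|\Big\}.
$$
Since $\nabla h(x)=\sum_i\pi_i(x)\nabla l_i$ and $4e^2<30$, the Hölder bound follows. ∎

### 6.2. Proof of (3.5)

We pass through the shattering dimension. Its use for optimization lower bounds goes back to [23].

Say that $Q$ *shatters* $p_1,\dots,p_j$ with margin $r$ if there are numbers $\theta_i$ with the following property. For every choice of signs $\epsilon_i$, some $x\in Q$ satisfies $\epsilon_i(\langle p_i,x\rangle-\theta_i)\ge r$ for all $i$.

Let $V$ be the supremum of $r\sqrt j$ over all such systems with $j\le k$ and $\|p_i\|_*\le1$. Let $D$ be the diameter of $Q$ in $\|\cdot\|$. Taking $j=1$ shows that $V\ge D/2$.

**Step 1: $T_k\le CL_k^2V$.** Let $j\le k$ and $\|p_i\|_*\le1$. Fix $x_0\in Q$ and put
$$\mathcal A=\big\{(\langle p_i,x-x_0\rangle/D)_{i\le j}:x\in Q\big\}\subset[-1,1]^j .$$
Let $\mathcal N(\tau)$ be the covering number of $\mathcal A$ at radius $\tau$ in the norm $j^{-1/2}\|\cdot\|_2$.

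The Mendelson–Vershynin theorem [17, Theorem 1] states that $\mathcal N(\tau)\le(2/\tau)^{Cd}$ for $0<\tau<1$. Here $d$ is the largest number of coordinates shattered by $\mathcal A$ with margin $c\tau$. In our case $d\le C(V/(D\tau))^2$. Dudley's entropy bound, truncated at $j^{-1/2}$, now gives
$$
\mathbb E\,w_Q\Big(\sum_{i\le j}\sigma_ip_i\Big)\le CD\sqrt j\Big(1+\int_{j^{-1/2}}^1\sqrt{\ln\mathcal N(\tau)}\,d\tau\Big)\le CVL_k^{3/2}\sqrt j.\tag{6.2}
$$

Next take any $p_1,\dots,p_k$ with $\sum_i\|p_i\|_*^2=1$. The terms with $\|p_i\|_*\le1/k$ contribute at most $D$ to the width. Split the other terms into $O(L_k)$ classes, within which the norms differ by a factor of at most $2$. Apply (6.2) to each class and sum by Cauchy–Schwarz. This gives $\mathbb E\,w_Q(\sum_i\sigma_ip_i)\le CVL_k^2$. The Khintchine–Kahane inequality completes the step.

**Step 2: shattered systems with $j\ge2$.** Given $z_t$, choose an unused index $i$ that maximizes $|\langle p_i,z_t\rangle-\theta_i|$. Let $l_t=\pm(\langle p_i,\cdot\rangle-\theta_i)$, with the sign chosen so that $l_t(z_t)\ge0$. Then (6.1) holds. After scaling $h$, Lemma 6.1 gives $\mathrm{Risk}_{j-1}\ge c\,r^{1+\nu}(jL_j)^{-\nu}$. Therefore
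$$
(r\sqrt j)^{1+\nu}\le CL_k\,(j-1)^{(1+3\nu)/2}\,\mathrm{Risk}_{j-1}.
$$

**Step 3: shattered systems with $j=1$.** Here $r\le\rho:=D/2$. Choose an affine function $l$ with $\|\nabla l\|_*=1$ and $l(Q)=[-\rho,\rho]$. Choose its sign so that $l\le0$ at the single query point. The functions
$$
h_1=-\rho^\nu l/4,\qquad h_2=h_1+\max\{l,0\}^{1+\nu}/(1+\nu)
$$
have Hölder constant at most $1$ and admit the same oracle answer at that point.

If $l(\widehat x)\le3\rho/4$, the error on $h_1$ is at least $\rho^{1+\nu}/16$. Otherwise $h_2(\widehat x)\ge\rho^{1+\nu}/32$, while $\min_Qh_2\le0$. Hence $r^{1+\nu}\le32\,\mathrm{Risk}_1$.

Steps 2 and 3 give $V^{1+\nu}\le CL_k\max_{j\le k}j^{(1+3\nu)/2}\mathrm{Risk}_j$. With Step 1, this proves (3.5). ∎

### 6.3. Proof of Theorem 3.9

Put $j=k+1$. For a large absolute integer $K$, let
$$B=(Kj)^6,\qquad n=\lceil Kj^2\ln B\rceil,\qquad\eta=1/(4j).$$
Let $\mu$ be the Gaussian measure $N(0,I_n/n)$.

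**Step 1: the body.** Take a complete $B$-ary tree of depth $j$. Label its non-root nodes by independent vectors with law $\mu$. With positive probability, both of the following hold.

(a) For any two root-to-leaf paths, the Gram matrix of the labels on their union is within $1/(2\sqrt j)$ of the identity in operator norm.

(b) Consider any internal node and any intersection of at most $j$ open or closed half-spaces. If the intersection has $\mu$-measure greater than $\eta$, it contains the label of a child of that node.

For (a), consider a matrix with at most $2j$ independent columns of law $\mu$. Its singular values lie within $(\sqrt{2j}+s)/\sqrt n$ of $1$, except with probability $2e^{-s^2/2}$ [5, Theorem II.13]. Take $s=3\sqrt{j\ln B}$ and a union bound over the $B^{2j}$ pairs of paths.

For (b), the Vapnik–Chervonenkis inequality [6, Theorem 12.5] bounds the failure probability at one node by $8(B+1)^{(n+1)j}e^{-B\eta^2/32}$. There are at most $B^j$ internal nodes. For large $K$, the exponent $B\eta^2/32=K^6j^4/512$ dominates the other terms.

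Fix labels satisfying (a) and (b). For a path $\mathcal P$, let $x_{\mathcal P}$ be the sum of its labels. Let $Q$ be the convex hull of all the points $\pm x_{\mathcal P}$ and the standard Euclidean unit ball.

By (a), $\|x_{\mathcal P}\|_2^2\le2j$. So $Q$ lies between Euclidean balls of radii $1$ and $\sqrt{2j}$. It follows that $\beta(Q)\le\sqrt{2j}\le2\sqrt k$.

**Step 2: the adversary.** The adversary walks down the tree. Suppose it has chosen labels $u_1,\dots,u_{t-1}$, and put
$$
H_t=\{u:\ \langle u,z_s\rangle\ge\langle u_s,z_s\rangle\ \text{ for all }s<t\}.
$$
Given $z_t$, it looks at the children of the current node whose labels lie in $H_t$. It moves to one whose label $u_t$ minimizes $\langle u,z_t\rangle$, and sets $l_t=-\langle u_t,\cdot\rangle$.

We show by induction that $\mu(H_t)\ge1-(t-1)\eta$. If this holds for $t$, then $H_t\cap\{u:\langle u,z_t\rangle\le0\}$ has measure at least $1/4>\eta$. By (b), the label $u_t$ exists and $l_t(z_t)\ge0$. By minimality, $H_t\setminus H_{t+1}$ contains no child label. By (b) again, its measure is at most $\eta$, which completes the induction.

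Since $u_t\in H_t$, we have $l_t(z_s)\le l_s(z_s)$ for $s<t$. If $\mathcal P$ is the final path, then (a) gives $\langle u_t,x_{\mathcal P}\rangle\ge1/2$ for every $t$. Thus (6.1) holds with $r=1/2$.

**Step 3: the hidden norm.** Let $Px=(\langle u_t,x\rangle)_{t\le j}$. By (a), $\|Px\|_2\le\frac32\|x\|_2$. Also by (a), every path $\mathcal P'$ satisfies
$$
\big\|Px_{\mathcal P'}-\mathbf 1_{\{1,\dots,s\}}\big\|_2\le\tfrac12,\tag{6.3}
$$
where $s$ is the number of labels it shares with $\mathcal P$.

Let $J=1+\lceil\log_2j\rceil$. Let $I$ range over the dyadic subintervals of $\{1,\dots,2^{J-1}\}$, intersected with $\{1,\dots,j\}$. Define a Euclidean norm on $\mathbb R^j$ by
$$
N(y)^2=J\min\Big\{\sum_I\alpha_I^2:\ y=\sum_I\alpha_I\mathbf 1_I\Big\}.
$$
It has three properties.

- Each index lies in $J$ intervals, so $\|y\|_\infty\le N(y)$.
- Singletons are dyadic, so $N(y)\le\sqrt J\|y\|_2$.
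- A prefix is a disjoint union of at most $J$ dyadic intervals, so $N(\mathbf 1_{\{1,\dots,s\}})\le J$.

Together with (6.3), these give $N(Px)\le3J/2$ on $Q$. Hence the Euclidean norm
$$\|x\|^2=N(Px)^2+\|x\|_2^2/(2j)$$
is at most $2J$ on $Q$. It also satisfies $\|u_t\|_*\le1$ for every $t$.

Lemma 6.1 now gives error at least $1/4$, with $M_\nu(h)\le30(2jL_j)^\nu$. Dividing the norm by $2J$ puts $Q$ in its unit ball and multiplies $M_\nu(h)$ by $(2J)^{1+\nu}$. The resulting constant is at most $Ck^\nu L_k^3$. ∎

## 7. Examples

### 7.1. Standard feasible sets

**Proposition 7.1.** *The constant $\beta(Q)$ satisfies the following bounds.*

| Set $Q$ | Bound on $\beta(Q)$ |
|---|---|
| Ellipsoid | $1$ |
| $\ell_p$ or Schatten-$p$ ball, $1<p<\infty$ | $C\max\{p,\,p/(p-1)\}$ |
| Simplex, box, spectraplex, nuclear-norm or operator-norm ball of order $m$ | $CL_m$ |
| Polytope with $m$ vertices, zonotope with $m$ generators, or symmetric polytope with $m$ facets | $CL_m$ |
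| Symmetric spectrahedron (7.1) of order $m$ | $CL_m$ |
| Product of at most $m$ sets from the previous three rows | $CL_m^2$ |
| Ball of any symmetric norm on $\mathbb R^m$, or of any unitarily invariant norm on $m\times m$ matrices | $CL_m^2$ |

*Proof.* Let $\beta_p(X)$ be the UMD constant of a space $X$, defined with $p$-th moments. We use the following facts from [12, Section 4.2].

- The constant $\beta_p$ does not increase under passage to subspaces or quotients.
- An isomorphism changes $\beta_p$ by at most its distortion.
- For an $\ell_p$-sum, $\beta_p$ is the maximum over the summands.
- With $p',q'$ the conjugate exponents, $\beta_q\le C(q/p+q'/p')\beta_p$.

Orthogonality of martingale differences gives the first row. For $\ell_p$ and the Schatten class, $\beta_p\le C\max\{p,p'\}$ by [3, 22]. This gives the second row.

Taking $p$ or $p'$ equal to $1+L_m$ gives $\beta_2\le CL_m$ for the vector and matrix norms with exponents $1$ and $\infty$. In rows three to five, $Q-Q$ is a linear image of a central section of one of their unit balls. For products, compare the $\ell_\infty$-sum with the $\ell_{1+L_m}$-sum.

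For the last row, let $N$ be the given norm. Let $N_i(x)$ be the average of the $2^i$ largest absolute entries of $x$, multiplied by the $N$-norm of a vector with $2^i$ ones. Then $\max_iN_i\le N\le\sum_iN_i$. So $N$ embeds in the $\ell_2$-sum of the norms $N_i$ with distortion $O(L_m)$. Each $N_i$ is a multiple of $\inf_{x=y+z}(\|y\|_1+2^i\|z\|_\infty)$, and therefore has $\beta_2\le CL_m$. The same argument applies to singular values. ∎

### 7.2. Polytopes and spectrahedra

Let $\mathcal L$ be an injective linear map from $\mathbb R^n$ to the symmetric $m\times m$ matrices, and let
$$
Q=\{x:\ \|\mathcal L(x)\|_{\rm op}\le1/2\}.\tag{7.1}
$$
Then $|x|_Q=\|\mathcal L(x)\|_{\rm op}$. Diagonal maps $\mathcal L$ give all symmetric polytopes.

On these sets no fixed point is needed. Put $W_0=I/m$ and
$$
\begin{aligned}
v_t&=\operatorname*{argmin}_{v\in Q}\Big\{G_t(v)+\tfrac12\operatorname{tr}\big(W_{t-1}\mathcal L(v-v_{t-1})^2\big)\Big\},\\
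W_t&=W_{t-1}+\tfrac12W_{t-1}^{1/2}\,\mathcal L(v_t-v_{t-1})^2\,W_{t-1}^{1/2}.
\end{aligned}\tag{7.2}
$$
On a box, this is essentially the movement-based scaling of Ene, Nguyen and Vladu [8].

**Proposition 7.2.** *Rule (7.2) is a selector with constant $2(4+\ln m)^{3/2}$.*

*Proof.* See Appendix A. ∎

With this selector, a trial of Algorithm 1 needs one quadratic proximal step, one matrix square root, and one minimization of $g$ plus a linear function over $Q$. Although all its steps are quadratic, the method competes with every prox-function on $Q$, quadratic or not.

## Appendix A. Proof of Proposition 7.2

Put
$$\Delta_i=\mathcal L(v_i-v_{i-1}),\qquad P_i=W_i-W_{i-1},\qquad q_i(x)=\tfrac12\operatorname{tr}\big(W_i\mathcal L(x)^2\big),$$
and let $w=\operatorname{tr}W_t\ge1$. Since $\|\Delta_i\|_{\rm op}\le1$, we have $0\preceq P_i\preceq W_{i-1}/2$. Also $\operatorname{tr}P_i=q_{i-1}(v_i-v_{i-1})$.

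For $z\in Q$, the optimality of $v_i$ gives
$$
G_i(v_i)-G_i(z)\le q_{i-1}(z-v_{i-1})-q_{i-1}(z-v_i)-\operatorname{tr}P_i .
$$
Moreover, $q_i(z-v_i)\le q_{i-1}(z-v_i)+\frac12\operatorname{tr}P_i$ and $q_0(z-v_0)\le\frac12$. Summing over $i$, we obtain
$$
\sum_{i=1}^t\big(G_i(v_i)-G_i(z)\big)\le\frac12-\frac12\sum_{i=1}^t\operatorname{tr}P_i=1-\frac w2.\tag{A.1}
$$

It remains to bound the movement in terms of $w$. For $s>0$, let $Z_i(s)=(W_i+sI)^{-1}$. If $0\preceq X\preceq I/2$, then $X\preceq\frac32\big(I-(I+X)^{-1}\big)$. Applying this to $X=Z_{i-1}^{1/2}P_iZ_{i-1}^{1/2}$ gives
$$Z_{i-1}P_iZ_{i-1}\preceq\tfrac32(Z_{i-1}-Z_i).$$
Since $W_t\preceq wI$, telescoping yields
$$
\sum_{i=1}^tZ_{i-1}P_iZ_{i-1}\preceq\frac32\cdot\frac{w}{(1/m+s)(w+s)}\,I.\tag{A.2}
$$

We also have
$$
\Delta_i^2=2W_{i-1}^{-1/2}P_iW_{i-1}^{-1/2},\qquad W_{i-1}^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}Z_{i-1}(s)\,ds .
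$$
For a unit vector $\xi$, Minkowski's inequality and (A.2) give
$$
\Big(\sum_i\|\Delta_i\xi\|_2^2\Big)^{1/2}\le\frac{\sqrt3}{\pi}\int_0^\infty\sqrt{\frac{w}{s(1/m+s)(w+s)}}\,ds\le4+\ln(mw).
$$
The last step follows by splitting the integral at $1/m$ and at $w$.

The matrix Khintchine inequality [24] states that
$$\mathbb E\Big\|\sum_i\sigma_i\Delta_i\Big\|_{\rm op}^2\le(1+2\lceil\ln m\rceil)\Big\|\sum_i\Delta_i^2\Big\|_{\rm op}.$$
Since $(1+\frac14\ln w)^2\le w$, we conclude that
$$
\mathbb E\Big|\sum_i\sigma_i(v_i-v_{i-1})\Big|_Q^2\le2(4+\ln m)^3\,w .
$$
Together with (A.1), this is (3.1) with $\beta^2=4(4+\ln m)^3$. ∎
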